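# Exact Minimax Accuracy of MSE Estimation for False Discovery Rate Thresholding with Known and Unknown Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** Thresholding with false discovery rate (FDR) control is a standard way of recovering a sparse vector from Gaussian noise. We determine how accurately its mean-square error can be estimated from the data. Let the dimension be $n$, the sparsity $s=n^{1-\gamma+o(1)}$, and the FDR level at least $1/n$ and bounded away from one. For $1/2<\gamma<1$ and vectors with at most $s$ nonzero components, the minimax absolute error, in units of the noise variance, is equivalent to $\rho(\gamma)s\log n$. This holds whether the noise level is known or only confined to a compact interval. In this range we also treat strong and weak $\ell_p$ balls, and show that adaptation to the sparsity costs exactly a factor of two. For $0<\gamma<1/2$, at most $s$ nonzero components and an unknown noise level, the minimax error is equivalent to $s/(\kappa(\gamma)\log n)$. In each case we find the asymptotically shortest confidence intervals. The constants $\rho$ and $\kappa$ are characterized by one extremal problem for subharmonic functions, and both are equivalent to $(4/\pi)|\gamma-1/2|$ as $\gamma\to1/2$.

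**Keywords:** false discovery rate; mean-square risk estimate; thresholding; exact minimax constant; unknown variance

## 1. Introduction

When many hypotheses about the means of noisy observations are tested together, the usual tool is the Benjamini–Hochberg procedure [1], which controls the FDR. Setting the unrejected components to zero turns it into an estimate of the mean vector. For suitable FDR levels this estimate is asymptotically minimax over many sparse classes at once [2]. Such a guarantee concerns the worst case, and a user would also like to know the error for the vector at hand.

This error is usually estimated by Stein's method [3]. For the FDR threshold, consistency of the estimate was proved in [4], and asymptotic normality by Palionnaya and Shestakov [5], whose aim was to obtain confidence intervals for the risk. A convergence rate was given in [6] and an extension to weak dependence in [7]. General results on the fluctuations of Stein's estimate can be found in [8].

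In [5] the noise level $\sigma$ is known and the sparsity is at most $n^{1-\gamma}$, with $\gamma>1/2$. The resulting intervals have length of order $\sqrt n$, whereas the risk itself is $O(n^{1-\gamma}\log n)$. This leaves open how well the risk can be determined, and what changes when $\sigma$ has to be estimated.

Let $\Psi$ be the risk of hard or soft FDR thresholding, its realized loss, or the oracle risk considered in [5]. For vectors with at most $s=n^{1-\gamma+o(1)}$ nonzero components, under the conditions of Sections 2 and 3, we prove that

$$\inf_{\hat\Psi}\sup_{\mu,\sigma}\frac{E|\hat\Psi-\Psi|}{\sigma^2}\sim\begin{cases}\rho(\gamma)\,s\log n,&1/2<\gamma<1,\ \sigma\text{ known or unknown},\\[1mm] \dfrac{s}{\kappa(\gamma)\log n},&0<\gamma<1/2,\ \sigma\text{ unknown}.\end{cases}\tag{1}$$

Thus, in the range of [5], Stein's estimate can be improved by a power of $n$. Even the best estimate, however, errs by a fixed fraction of the minimax risk $2\gamma\sigma^2s\log n$ of estimating the vector.

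The closest earlier results give orders of magnitude. Rates for loss estimation in sparse regression were obtained in [9]. The rate $s\log(1+n/s^2)$ for sparse quadratic functionals is due to [10]. The rate $s/(n\log(s^2/n))$ for the noise variance is due to [11], following [12] for mixtures. We also obtain the exact constant in this last problem.

The curve $\rho$ lies strictly above the Ingster–Donoho–Jin detection boundary [13,14], which also governs estimation of the signal proportion in two-point mixtures [15]. It lies strictly below the line $2\gamma-1$ associated with the Meinshausen–Rice estimate [15,16].

Several ideas in the proofs are borrowed. The duality between two-point bounds and additive statistics goes back to [17,18], and was combined with complex analysis in [19]. Extremal subharmonic functions are the basic tool of weighted approximation [20], and the cutoff construction in Lemma 2 is a standard use of Hörmander's estimate [21]. Adaptation by maximizing lower confidence bounds is used in [15].

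Section 2 describes the model. Section 3 reduces the problem to the estimation of one additive functional. Section 4 studies the extremal problem, Section 5 contains the main theorems, and Section 6 concludes.

## 2. Preliminaries

We observe

$$X_i=\mu_i+W_i,\qquad i=1,\dots,n,\tag{2}$$

where the $W_i$ are independent $N(0,\sigma^2)$ variables and $\sigma$ belongs to a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. The noise level is *known* if $\sigma_-=\sigma_+$, and *unknown* otherwise.

The vector $\nu=\mu/\sigma$ belongs to a class $\Theta=\Theta(s)$ of one of three types, with $0<p<2$:

$$L_0(s)=\{\#\{i:\nu_i\ne0\}\le s\},\qquad M_p(s)=\Big\{\sum|\nu_i|^p\le s\Big\},$$
$$L_p(s)=\{\#\{i:|\nu_i|\ge t\}\le st^{-p}\text{ for all }t>0\}.$$

These are the classes of [2,5], with $s=n\eta_n$ or $s=n\eta_n^p$. Put $p=0$ for $L_0$. Let $c_\Theta=2/(2-p)$ for $L_p$, and $c_\Theta=1$ for the other two classes. Then

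$$\sum\min(\nu_i^2,\lambda^2)\le c_\Theta s\lambda^{2-p},\qquad\lambda>0.\tag{3}$$

Throughout, $s=n^{1-\gamma+o(1)}$ with fixed $0<\gamma<1$. Suprema and the symbols $O$, $o$ are uniform over the parameters $(\mu,\sigma)$ just described. We write

$$N=\log n,\qquad \ell=\sqrt{2\log n}.$$

The variables $Z,Z',Z_i$ are independent and standard normal, with density $\varphi$, upper tail $\bar\Phi$ and upper quantile function $z(\cdot)$. The letter $C$ denotes constants independent of $n$, and $n$ is always large enough.

Let $K(t)=\#\{i:|X_i|\ge t\}$, $\bar K(t)=EK(t)$ and $K_0(t)=2n\bar\Phi(t/\sigma)$. The function $\bar\Phi(t-\nu)+\bar\Phi(t+\nu)$ is even in $\nu$ and has bounded derivatives, so (3) gives

$$|\bar K^{(j)}(t)-K_0^{(j)}(t)|\le Cs,\qquad j=0,1,2.\tag{4}$$

Apply Bernstein's inequality at the points where $\bar K$ is an integer, and use monotonicity between them. This gives an event $\mathcal E$ of probability at least $1-n^{-3}$ on which

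$$|K(t)-\bar K(t)|\le C\ell\sqrt{\bar K(t)}+C\ell^2\ \text{ for all }t\ge0,\qquad\max|W_i|\le3\sigma\ell.\tag{5}$$

Let $\hat\sigma$ be the median of the $|X_i|$ divided by $z(1/4)$, rounded to the nearest point of the uniform grid of $n+1$ points on $[\sigma_-,\sigma_+]$. For a known noise level, $\hat\sigma=\sigma$. By (4) and (5), on $\mathcal E$ we have

$$|\hat\sigma/\sigma-1|\le C(s/n+\ell/\sqrt n).\tag{6}$$

## 3. Mean-Square Risk and Stability of the FDR Threshold

Hard thresholding is $\hat\mu_i(T)=X_i\mathbf 1(|X_i|\ge T)$, and soft thresholding is $\hat\mu_i(T)=\operatorname{sign}(X_i)(|X_i|-T)_+$. Put $d=1$ in the first case and $d=0$ in the second. The loss and the risk are $L(T)=\|\hat\mu(T)-\mu\|^2$ and $R(T)=EL(T)$.

The FDR level $\alpha=\alpha_n$ satisfies $1/n\le\alpha\le\alpha_0<1$. Let $t_k=\hat\sigma z(\alpha k/2n)$, and let $k_F$ be the largest $k$ with $K(t_k)\ge k$, or $k_F=1$ if there is none. The FDR threshold is

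$$T_F=t_{k_F}=\min\{t:\ 2n\bar\Phi(t/\hat\sigma)\le\alpha\max(K(t),1)\}.\tag{7}$$

From now on, $\Psi$ denotes any one of

$$L(T_F),\qquad EL(T_F),\qquad R_{\min}=\inf_{T\ge0}R(T),$$

for either type of thresholding.

Put $A=2\sigma_+\ell$, so that $T_F\le A$. Let $m(x)=\min(x^2,A^2)$ and

$$Q=\sum\big(Em(X_i)-\sigma^2\big),\qquad Q_0=\sum m(\mu_i).$$

If $|\mu_i|\le\sigma\ell$, the corresponding summands differ by $E(X_i^2-A^2)_+=O(1/n)$. Otherwise they differ by $O(\ell)$, since $m$ is $2A$-Lipschitz. Hence

$$|Q-Q_0|\le C(Q_0/\ell+1),\qquad Q_0\le Cs\ell^{2-p}.\tag{8}$$

With $h_n=\sigma_+\ell^{-10}$, define

$$D(T)=(2\hat\sigma^2-dT^2)K(T)-\int_T^A2tK(t)\,dt+2d\hat\sigma^2T\,\frac{K(T)-K(T+h_n)}{h_n}.\tag{9}$$

Let $\hat D=\inf_{0\le T\le A}D(T)$ if $\Psi=R_{\min}$, and $\hat D=D(T_F)$ otherwise.

**Theorem 1.** *For $0<\gamma<1$ and each of the three classes,*
$$\sup E|\Psi-Q-\hat D|\le Cs\ell^{-3}.$$

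**Proof.** Rescale so that $\sigma=1$. Then $2\ell\le A\le C\ell$. Since $|\hat\mu_i(T)-\mu_i|\le T+|W_i|$ and $|D|\le Cn\ell^{11}$, the complement of $\mathcal E$ contributes $O(1)$ to the expectations below.

*The risk curve.* Stein's formula, including the jump term for hard thresholding (see [23]), reads
$$R(T)=E\|\hat\mu(T)-X\|^2-n+2\bar K(T)-2dT\bar K'(T).$$
For $T\le A$ this becomes

$$R(T)=Q+(2-dT^2)\bar K(T)-\int_T^A2t\bar K(t)\,dt-2dT\bar K'(T).\tag{10}$$

We claim that, for $0\le T\le A$,

$$C^{-1}\ell^{-2}K_0(T)\le R(T)\le C\ell^2(K_0(T)+s).\tag{11}$$

The upper bound follows from (4), (8) and (10). For the lower bound, at least $n/2$ components satisfy $|\mu_i|\le1/\ell$. Each of them has loss at least $\ell^{-2}$ when $|X_i|\ge T+2/\ell$, and this event has probability at least $\bar\Phi(T)/C$.

Now compare (9) with (10). By (5) and (6), replacing $K$ by $\bar K$ and $\hat\sigma$ by $1$ costs at most $n^{-\varepsilon}(K_0(T)+s)$, for some $\varepsilon>0$. By (4), the difference quotient costs at most $C\ell h_n(\ell^2K_0(T)+s)$. Thus, on $\mathcal E$,

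$$|Q+D(T)-R(T)|\le C\ell^{-7}(K_0(T)+s),\qquad0\le T\le A.\tag{12}$$

By (11), the right side is at most $C\ell^{-5}R(T)+C\ell^{-7}s$, and $R(A)\le C\ell^2s$. For $T\ge A$, the $i$th loss is nondecreasing in $T$ whenever $|W_i|\le\ell$, so $R(T)\ge R(A)-C\ell^2$. Taking infima proves the theorem for $R_{\min}$.

*Stability of the threshold.* Let $M=s\ell^{-6}$, $J=\max(\bar K,M)/K_0$ and $\lambda=\varphi/\bar\Phi$. Recall that $\lambda'/\lambda=\lambda-t\ge1/(C(1+t))$. We show that $(J-1)/\lambda$ is nondecreasing.

The ratio $H=\bar K/K_0$ equals $E[l(Z)\mid Z>t]$, where
$$l(x)=n^{-1}\sum e^{-\mu_i^2/2}\cosh(\mu_ix).$$
Since $l$ is convex and $l(0)\le1$, we have $l(x)-1\ge(x/t)(l(t)-1)$ for $x\ge t>0$. Therefore $H-1\ge(\lambda/t)(l-1)$, and
$$H'=\lambda(H-l)\ge(\lambda-t)(H-1).$$
The function $M/K_0$ satisfies the same differential inequality, because its derivative is $\lambda M/K_0$. This proves the monotonicity.

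Define $t_*$ by $J(t_*)=1/\alpha$. Then $t_*\le\sqrt2\,\ell$, and $K_0(t_*)\le Cs$ by (4). For $0<\zeta\le1$, the monotonicity gives
$$\alpha J(t_*+\zeta)\ge1+\frac{\zeta}{C\ell},\qquad \alpha J(t)\le1-\frac{\zeta}{C\ell}\quad(t\le t_*-\zeta).$$

Define $T'$ as in (7), with $\max(K,M)$ in place of $\max(K,1)$. On $\mathcal E$, uniformly on $[0,A]$,
$$\frac{\max(K(t),M)}{2n\bar\Phi(t/\hat\sigma)}=J(t)(1+O(n^{-\varepsilon})).$$
Hence $|T'-t_*|\le n^{-\varepsilon/2}$. Moreover $T'\le T_F$, so $K_0(T_F)\le Cs$. If $T'<T_F$, then $K(T')<M$, and so $\bar K(T')\le2M$.

*The loss.* If $\max|W_i|\le3\ell$, then for $T_1<T_2\le A$,

$$|L(T_1)-L(T_2)|\le C\ell^2\big(K(T_1)-K(T_2)\big)+C\ell(T_2-T_1)K(T_2).\tag{13}$$

Taking expectations gives the same bound for $R$, with $\bar K$ in place of $K$ and an added $O(1)$. Apply both bounds between $t_*$ and $T'$, and between $T'$ and $T_F$. On $\mathcal E$ we obtain
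$$|L(T_F)-L(t_*)|+|R(T_F)-R(t_*)|\le Cs\ell^{-4}.$$

Finally, $L(t_*)$ is a sum of independent terms, and its variance is at most $C\ell^2R(t_*)+1\le C\ell^4s$. Together with (12), this shows that both $L(T_F)$ and $Q+D(T_F)$ are within $Cs\ell^{-3}$ of the number $R(t_*)$ in $L^1$. The two remaining cases follow. $\square$

Stein's estimate amounts to estimating $Q$ by $\sum(m(X_i)-\sigma^2)$. This is where its error of order $\sqrt n$ arises.

## 4. The Extremal Problem and Its Properties

Let $\gamma\ne1/2$, and put
$$b=\gamma-\tfrac12,\qquad c=\tfrac{1-\gamma}2,\qquad\psi(x)=\min(x^2-b,c).$$
Write $w=x+iy$. A subharmonic function $u$ on $\mathbb C$ is *admissible* if

$$u(w)\le y^2+\psi(x)\ \text{ on }\mathbb C,\qquad u\le0\ \text{ on }\mathbb R.\tag{14}$$

Let $U$ be the supremum of all admissible functions. The constants in (1) are

$$\rho(\gamma)=\min\{x^2:x\in\mathbb R,\ U(x)=0\}\quad(\gamma>\tfrac12),\qquad\kappa(\gamma)=\Big(\lim_{y\downarrow0}\frac{U(iy)}{2y}\Big)^2\quad(\gamma<\tfrac12).$$

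**Lemma 1.** *The function $U$ is admissible and symmetric about both axes, and $U\le2\sqrt c\,|y|+y^2$. Its set of real zeros is $\mathbb R$ if $\gamma<1/2$. If $\gamma>1/2$, this set is $\{|x|\ge\sqrt\rho\}$, and $b\le\rho\le2b$. Near each interior point of this set,*

$$U(x+iy)=q(x)|y|+O(|y|^3)\tag{15}$$

*with a continuous function $q\ge0$.*

**Proof.** The maximum principle in the strips $0\le\pm y\le\sqrt c$ shows that every admissible $u$ is at most $2\sqrt c\,|y|$ there. The upper semicontinuous regularization of $U$ is therefore admissible, and so equals $U$. The symmetries are clear. If $b<0$, the zero function is admissible.

Let $b>0$ and $e=\sqrt{2b}/4$. The function $|w|^2-b-2(|x|-2e)_+^2$ is $C^1$, has nonnegative Laplacian, and equals $y^2-(|x|-\sqrt{2b})^2$ for $|x|\ge2e$. It is thus admissible. Consequently $b\le\rho\le2b$, and $U=|w|^2-b$ for $|x|\le2e$.

It follows that the function
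$$U_1(w)=\begin{cases}U(w),&x\ge e,\\ |w|^2-b-2(e-x)^2,&x<e,\end{cases}$$
is subharmonic. It is at most $y^2$ for $x<e$. For $\tau\ge0$ we have $(x-\tau)^2-2(e-x+\tau)_+^2\le x^2-2e\tau$, so

$$U_1(w-\tau)\le y^2+\min(x^2-b-2e\tau,\ c).\tag{16}$$

These translates are admissible, and hence $U(x)=0$ for all $x\ge\sqrt\rho$.

Near an interior zero we have $\psi>0$, so the first inequality in (14) is strict for $U$. By Poisson modification, $U$ is harmonic there off the real axis. Its Riesz measure is then carried locally by a segment on which $U=0$. The continuity principle [22, Theorem 3.1.3] says that a potential which is continuous on the support of its measure is continuous, so $U$ is continuous there. Schwarz reflection gives (15), and subharmonicity gives $q\ge0$. $\square$

**Theorem 2.** *We have*
$$\tfrac4\pi(\gamma-\tfrac12)\le\rho(\gamma)<2\gamma-1\quad(\gamma>\tfrac12),\qquad\tfrac12-\gamma<\kappa(\gamma)\le\tfrac4\pi(\tfrac12-\gamma)\quad(\gamma<\tfrac12).$$
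*Both constants are equivalent to $\frac4\pi|\gamma-\frac12|$ as $\gamma\to\frac12$. For $\gamma>2/3$, also $\sqrt{\rho(\gamma)}\ge\sqrt\gamma-\sqrt{(1-\gamma)/2}$.*

**Proof.** *The bounds with $4/\pi$.* Let $f=\sqrt{4|b|/\pi}$. On the strip $0\le\xi\le\pi/4$, put $w=f\cos(\xi+i\eta)$ if $b>0$, and $w=if\sin(\xi+i\eta)$ if $b<0$. Upper signs below refer to $b>0$. Define the harmonic function
$$u_\infty=f^2\big(\tfrac12\sin2\xi\cosh2\eta\mp\xi\big).$$
It vanishes at $\xi=0$, where $w$ is real. With $t=\pi/2-2\xi$,
$$|w|^2-b-u_\infty=\tfrac12f^2\big[(1-\cos t)\cosh2\eta\pm(\sin t-t)\big]\ge0,$$
and this difference vanishes together with its gradient at $\xi=\pi/4$.

Thus $U-u_\infty$ is nonpositive on both sides of a strip of width $\pi/4$, and is at most $Ce^{2|\eta|}$ inside. The Phragmén–Lindelöf principle gives $U\le u_\infty$. Take $\eta=0$. For $b<0$ we get $\kappa\le f^2$. For $b>0$ we get $U<0$ on $[f/\sqrt2,f)$. Since $f^2/2<b\le\rho$, this yields $\rho\ge f^2$.

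*The limits.* Take $b=\pm1$ in this construction. Extend $u_\infty$ to the $w$-plane evenly, and by $|w|^2\mp1$ at the remaining points. The pieces join in $C^1$ fashion at $\xi=\pi/4$. Near the points with $\xi=0$ the function is nonnegative, except at the two removable points $\pm f$ when $b=1$. So the extension is subharmonic. It is nonpositive on $\mathbb R$, and its gradient is $O(1+|w|)$.

Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Set
$$v=(1-\delta)\chi(\varepsilon\log|w|)\,u_\infty+\delta y^2.$$
Its Laplacian is at least $2\delta-C\varepsilon$, so $v$ is subharmonic for small $\varepsilon$. Also $v\le|w|^2\mp(1-\delta)$ and $v\le y^2+C_\delta$. For $\gamma$ close to $1/2$, the function $\lambda^2v(w/\lambda)$ with $\lambda^2=|\gamma-\frac12|/(1-\delta)$ is therefore admissible. This gives $\rho\le\frac4\pi|\gamma-\frac12|/(1-\delta)$ or $\kappa\ge(1-\delta)\frac4\pi|\gamma-\frac12|$, respectively.

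*The strict bounds.* Let $b>0$ and $r^2=\delta/(1-\delta)$. The subharmonic function
$$(1-\delta)\big(y^2-(x-x_1)^2\big)+\delta\log(|w-x_1|^2/r^2)+\delta$$
is nonpositive on $\mathbb R$ and vanishes at $x_1-r$. It is at most $y^2-(1-2\delta)(x-x_1)^2+\delta\log(1/\delta)$. For small $\delta$ it is therefore admissible with some $x_1=\sqrt{2b}+O(\delta\log(1/\delta))$. Hence $\rho<2b$.

Let $b<0$. Then $2\sqrt{|b|}\,|y|$ is admissible, so $U-2\sqrt{|b|}\,y$ is nonnegative and harmonic in a thin strip above $\mathbb R$. It is not identically zero. Indeed, for $2\sqrt{|b|}<k<2\sqrt c$, the function $k|y|+\delta(y^2-(x-x_1)^2)$ is admissible when $\delta$ is small and $x_1$ is large. Hopf's lemma gives $\kappa>|b|$.

*The last bound.* The function $U-y^2+(x-\sqrt\gamma)^2-c$ is subharmonic and bounded above in the strip $\sqrt\gamma/2\le x\le\sqrt\gamma$. It is nonpositive on both sides, because $b+c=\gamma/2$, and hence also inside. If $\gamma>2/3$, then in addition $U\le\gamma/4-b<0$ on $[0,\sqrt\gamma/2]$. $\square$

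The detection boundary equals $\gamma-1/2$ for $\gamma\le3/4$, and $(1-\sqrt{1-\gamma})^2$ for $\gamma>3/4$. The two lower bounds in Theorem 2 exceed it strictly on these respective ranges.

The next two lemmas turn subharmonic functions into statistics.

**Lemma 2.** *Let $V$ be subharmonic, with $V(\bar w)=V(w)\le C|y|+y^2$. Let $k\ge0$, $\beta>0$ and $\Xi\subset\mathbb R$. Suppose that $V\ge k|y|+\beta y^2$ near $0$, and that*
$$V(w-\xi)\le(1-\beta)y^2+\psi(x)-\beta\qquad(w\in\mathbb C,\ \xi\in\Xi).$$
*Then there are $\delta,\varepsilon>0$ and entire functions $P=P_n$, real on $\mathbb R$, such that*

$$|P(w)-\cos(Nkw)e^{-2\delta Nw^2}|\le n^{-\varepsilon}e^{-\delta Nx^2/2}\qquad(|y|\le1/N),\tag{17}$$

$$|P(w-\xi)|\le n^{-3\varepsilon}\exp\{N[(1-\varepsilon)y^2+\psi(x)-\delta(x-\xi)^2/2]\}\qquad(\xi\in\Xi).\tag{18}$$

**Proof.** Let $\delta=\beta/4$ and $F=\cos(Nkw)e^{-\delta Nw^2}$. On a fixed disc $|w|\le r$ we have $|F|e^{-NV}\le e^{-\delta N|w|^2}$. Let $\chi$ be a smooth cutoff supported in this disc and equal to $1$ for $|w|\le r/2$.

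Hörmander's theorem [21, Theorem 4.4.2], which holds for every subharmonic weight, gives a solution of $\bar\partial v=F\bar\partial\chi$ with
$$\int\frac{|v|^2e^{-2NV}}{(1+|w|^2)^2}\le\int|F\bar\partial\chi|^2e^{-2NV}\le Cn^{-\delta r^2/2}.$$
On the disc of radius $1/N$ about $w$, the Cauchy–Pompeiu formula gives $|v(w)|\le CN\|v\|_{L^2}+CN^{-1}\sup|\bar\partial v|$. If $V^\#(w)$ is the supremum of $V$ on that disc, then
$$|v(w)|\le CN(1+|w|^2)\,n^{-\delta r^2/4}e^{NV^\#(w)}.$$

The function $P=(\chi F-v)e^{-\delta Nw^2}$ is entire. Use the inequality $1+|w|^2\le e^{\delta N|w|^2/2}$. For $|y|\le1/N$ we have $V^\#\le C/N$ and $|(1-\chi)F|\le Cn^{-\delta r^2/4}$, which proves (17). Everywhere,
$$|P|\le CN\exp\{N[V^\#+3\delta y^2/2-\delta x^2/2]\}.$$
Since $\psi$ is Lipschitz, passing to $V^\#$ adds at most $C(1+|y|)/N$ to the assumed bound on $V(w-\xi)$. This proves (18). Finally, replace $P(w)$ by $(P(w)+\overline{P(\bar w)})/2$. $\square$

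**Lemma 3.** *Let $H$ be entire and real on $\mathbb R$, with*

$$|H(w)|\le n^{-2\varepsilon}\exp\{N[(1-\varepsilon)y^2+\psi(x)]\}.\tag{19}$$

*For $n\ge n_0(\gamma,\varepsilon)$ there is a real function $g$ with $|g|\le n^c$ and $Eg(x+Z)=H(x/\ell)$ that has the following property. Let $\nu\in\mathbb R^n$, $|\theta-1|\le\ell^{-2}$, $Y_i=\nu_i+\theta Z_i$ and $k_\nu=n^{1-\gamma}+\#\{i:|\nu_i|>1\}$. Then*

$$\sum Eg^2(Y_i)\le n^{-\varepsilon}k_\nu^2,\qquad \Pr\Big(\Big|\sum\big(g(Y_i)-Eg(Y_i)\big)\Big|>n^{-\varepsilon/3}k_\nu\Big)\le n^{-5}.\tag{20}$$

**Proof.** Put $G(z)=H(z/\ell)$ and $g(\xi)=EG(\xi+iZ')$. The mean value property gives $Eg(x+Z)=G(x)$. Shifting the contour, we have for every real $x$
$$g(\xi)=(2\pi)^{-1/2}\int G(x+iy)\,e^{(x+iy-\xi)^2/2}\,dy.$$
The choices $x=\xi$ and $x=\xi/2$ give

$$|g(\xi)|\le n^{-\varepsilon}\min\big(n^c,\ n^{-b}e^{\xi^2/4}\big).\tag{21}$$

If $|\nu_i|\le1$, use the second bound for $|\xi|\le2\ell$ and the first elsewhere. This gives $Eg^2(Y_i)\le n^{-2b-2\varepsilon+o(1)}$. For the other components use the first bound. Since $1-2b=2(1-\gamma)$ and $2c=1-\gamma$, the first part of (20) follows. Bernstein's inequality gives the second. $\square$

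For the converse direction, define
$$B(dx)=sn^{-\varepsilon}(1+|x|)^{-4}dx,\qquad\omega(x)=n\varphi(x)+sn^{-\varepsilon}(1+|x|)^{-4}.$$

**Lemma 4.** *Let $\|g\|_{L^2(\omega)}\le Csn^\varepsilon$, and suppose that $G=g*\varphi$ satisfies $|G(x)|\le n^\varepsilon(1+x^2)$ on $\mathbb R$. Then $G$ is entire, and $|G(\ell w)|\le n^{U(w)+4\varepsilon}$ for $|w|\le2$.*

**Proof.** We have $|\varphi(\xi-x-iy)|=\varphi(\xi-x)e^{y^2/2}$. Apply the Cauchy–Schwarz inequality with each summand of $\omega$ in turn. It shows that $G$ is entire and that
$$|G(x+iy)|\le n^{2\varepsilon}(1+x^2)\,e^{y^2/2}\min\big(n^{-b}e^{x^2/2},\ n^c\big).$$
Since $1+\ell^2x^2\le\ell^2e^{x^2}$, the function
$$\frac{\log|G(\ell w)|-\operatorname{Re}w^2}{N+1}-3\varepsilon$$
is admissible for large $n$. It is therefore at most $U$, and the claim follows. $\square$

## 5. Asymptotically Minimax Estimates of the Risk

Call $\Delta_n$ the *exact width* for $\Psi$ if the following three statements hold.

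**(A)** There is a statistic $\Psi_*$ such that $\sup E\operatorname{dist}\big(\Psi,[\Psi_*,\Psi_*+\sigma^2\Delta_n]\big)=o(\Delta_n)$.

**(B)** $\inf_{\hat\Psi}\sup\sigma^{-2}E|\hat\Psi-\Psi|=(\frac12+o(1))\Delta_n$.

**(C)** Let $\delta>0$ and $\beta<1/2$. Every interval that covers $\Psi$ with probability at least $1-\beta$ at all parameter points has, at some parameter point, length at least $(1-\delta)\sigma^2\Delta_n$ with probability at least $1-2\beta-o(1)$.

By (6), statement (A) implies that $\Psi_*+\hat\sigma^2\Delta_n/2$ attains the bound in (B). It also implies that the interval
$$[\Psi_*-\delta\hat\sigma^2\Delta_n,\ \Psi_*+(1+\delta)\hat\sigma^2\Delta_n]$$
has coverage tending to one uniformly, for each $\delta>0$.

For the lower bounds we will construct, for each $\delta>0$, a statistic $S$ and two priors $\Pi_0,\Pi_1$ with the following properties:

- Under both priors $\sigma\to1$, and the parameter belongs to the class with probability tending to one. We may then condition on this event.
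- The total variation distance between the two marginal laws of $X$ tends to zero.
- With probability tending to one, $\Psi-S\le\delta\Delta_n$ under $\Pi_0$, and $\Psi-S\ge(1-\delta)\Delta_n$ under $\Pi_1$.

Clipping $\hat\Psi-S$ to $[\delta\Delta_n,(1-\delta)\Delta_n]$ then shows that

$$E_0|\hat\Psi-\Psi|+E_1|\hat\Psi-\Psi|\ge(1-2\delta-o(1))\Delta_n.\tag{22}$$

Also, an interval as in (C) contains $[S+\delta\Delta_n,S+(1-\delta)\Delta_n]$ with probability at least $1-2\beta-o(1)$. This gives (C) and the lower bound in (B).

Our priors make the $X_i$ independent with common density $f_0/n$ or $f_1/n$, where $f_0\ge\omega/C$. By tensorization of the $\chi^2$ divergence, the second property holds as soon as $\|f_0-f_1\|_{L^2(1/\omega)}\to0$.

We begin with the range considered in [5].

**Theorem 3.** *Let $1/2<\gamma<1$, let $\Theta$ be $L_0(s)$, $M_p(s)$ or $L_p(s)$, and let $\sigma$ be known or unknown. The exact width for $\Psi$ is*
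$$\Delta_n=c_\Theta\,s\,\big(2\rho(\gamma)\log n\big)^{1-p/2}.$$
*One statistic $\Psi_*$ satisfies (A) for all these classes and all $\gamma\in(1/2,1)$. Its maximal error $\sup\sigma^{-2}E|\Psi_*-\Psi|$ is $(1+o(1))\Delta_n$.*

*This factor of two relative to (B) is unavoidable. If an estimate has maximal error $o(\Delta_n)$ on $\Theta(sn^{-\varepsilon})$ for every $\varepsilon>0$, as $\Psi_*$ does, then its maximal error on $\Theta(s)$ is at least $(1-o(1))\Delta_n$.*

**Proof.** By Theorem 1 and (8), $\Psi-\hat D=Q_0+o(\Delta_n)$ in $L^1$. It is therefore enough to study $Q_0$.

*Statistics for the components above the boundary.* Fix $a>\sqrt\rho$ and let $x_1=(a+\sqrt\rho)/2$. For small $\vartheta>0$, put
$$V(w)=(1-\vartheta)U_1(w+x_1)+\vartheta y^2/2.$$
By (15) and (16), $V$ satisfies the hypotheses of Lemma 2 with $k=0$ and $\Xi=[a,\infty)$. Moreover, $V(w-a)$ vanishes at $a$ and is admissible for all exponents close to $\gamma$. Thus $\rho$ is upper semicontinuous.

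Let $h$ be even, bounded and Lipschitz, with $h=0$ on $[-a,a]$. Define
$$H(w)=\sqrt{2\delta N/\pi}\int_a^\infty h(\xi)\big[P(w-\xi)+P(-w-\xi)\big]d\xi.$$
By (18), $H$ satisfies (19). By (17), $H=h+O(1/\ell)$ on $\mathbb R$. On $[-a/2,a/2]$, (17) and Cauchy's estimate give $|H''|\le1/\ell$. Since $H$ is even,

$$|H(x)-H(0)-h(x)|\le C\ell^{-1}\min(x^2,1).\tag{23}$$

The constants depend on $h$ only through its supremum and its Lipschitz constant.

*The adaptive statistic.* Enumerate all rational triples $(\gamma_j,a_j,a_j')$ with $1/2<\gamma_j<1$ and $\sqrt{\rho(\gamma_j)}<a_j<a_j'$. Let $r_j(x)$ equal $0$ for $|x|\le a_j$ and $1$ for $|x|\ge a_j'$, and be linear in $|x|$ in between.

For each grid value $\sigma'$ of $\hat\sigma$, apply the preceding construction and Lemma 3 with exponent $\gamma_j$ and
$$h(x)=\min(x^2,4\sigma_+^2/\sigma'^2)\,r_j(x).$$
With the resulting $H$ and $g$, put
$$Q_j(\sigma')=\sigma'^2\ell^2\sum\big[g(X_i/\sigma')-H(0)\big].$$

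Here $X_i/\sigma'=\nu_i+\theta Z_i$, where $\nu_i=\mu_i/\sigma'$ and $\theta=\sigma/\sigma'$. Suppose $|\theta-1|\le\ell^2/\sqrt n$. By (6), this holds for $\sigma'=\hat\sigma$ on $\mathcal E$. The $\chi^2$ divergence of $N(0,\theta^2)$ from $N(0,1)$ is $O((\theta-1)^2)$, so
$$\sum|Eg(\nu_i+\theta Z)-Eg(\nu_i+Z)|\le C\ell^2\Big(\sum Eg^2(\nu_i+Z)\Big)^{1/2}.$$
Combine this with (20), (23) and the bound $\#\{i:|\nu_i|>1\}\le CQ_0$. There is $n_j$, depending only on $j$ and $\sigma_\pm$, such that for $n\ge n_j$, with probability at least $1-n^{-5}$,

$$\Big|Q_j(\sigma')-\sum m(\mu_i)\,r_j\Big(\frac{\mu_i}{\sigma'\ell}\Big)\Big|\le Q_0\ell^{-1/2}+n^{1-\gamma_j}.\tag{24}$$

Let $\tilde Q$ be the maximum of $Q_j(\hat\sigma)-n^{1-\gamma_j}$ over all $j\le n$ with $n_j\le n$, clipped to $[0,nA^2]$. Set $\Psi_*=\hat D+\tilde Q$.

Take a union bound over $j$ and the grid. Outside an event of probability $O(n^{-3})$ we have $\tilde Q\le Q_0(1+\ell^{-1/2})$. For each fixed $j$ with $\gamma_j>\gamma$, (3) and (24) also give
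$$\tilde Q\ge Q_0-\sigma^2c_\Theta s\,(a_j'\ell)^{2-p}-o(\Delta_n).$$
By upper semicontinuity, $a_j'$ can be taken arbitrarily close to $\sqrt{\rho(\gamma)}$. This proves (A).

*The priors.* By rescaling, take $\sigma=1$. Fix $0<a_0<\sqrt\rho$ and a small $\iota>0$, and let $\lambda=a_0\ell$. For $L_0$ and $M_p$, let $\Lambda$ be the mass $(1-\iota)s\lambda^{-p}$ placed at $\lambda$. For $L_p$, let $\Lambda$ be the measure on $[\iota\lambda,\lambda]$ with $\Lambda([t,\lambda])=(1-\iota)st^{-p}$ for $t$ in that interval. In all cases the total mass is at most $s$. The ratio $\int x^2d\Lambda/\Delta_n$ tends to one as $\iota\downarrow0$ and $a_0\uparrow\sqrt\rho$.

Since $U$ is upper semicontinuous, we can choose $\varepsilon>0$ with $\max_{[0,a_0]}U<-4\varepsilon$. We claim that some finitely supported signed measure $\zeta$ satisfies

$$\int(1+x^2)\,d|\zeta|\le sn^{-\varepsilon},\qquad\|(\Lambda-\zeta)*\varphi\|_{L^2(1/\omega)}\le n^{-\varepsilon}.\tag{25}$$

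Suppose not. Separation in Hilbert space then gives $g$ with $\|g\|_{L^2(\omega)}=1$ such that $G=g*\varphi$ satisfies
$$\int G\,d\Lambda\ge n^{-\varepsilon}+sn^{-\varepsilon}\sup_x\frac{|G(x)|}{1+x^2}.$$
The left side is at most $sM$, where $M=\max_{[0,\lambda]}|G|$. So Lemma 4 applies to $g/M$, and gives $|G|<M$ on $[0,\lambda]$. This contradiction proves (25).

Put $\Lambda_0=B+\zeta_+$ and $\Lambda_1=B+\zeta_-+\Lambda$. Under $\Pi_j$, draw the $\mu_i$ independently from $\Lambda_j/n$, placing the remaining probability at zero. Then $f_0\ge\omega/C$, and
$$\|f_0-f_1\|_{L^2(1/\omega)}\le n^{-\varepsilon}+Cs/\sqrt n\to0.$$

By Markov's inequality, with probability tending to one, the sum of $1+\mu_i^2$ over the components drawn from $B$ or $\zeta_\pm$ is at most $sn^{-\varepsilon/2}$. Under $\Pi_0$ we then have $\mu\in\Theta(sn^{-\varepsilon/2})$ and $Q_0=o(\Delta_n)$.

Under $\Pi_1$, apply the law of large numbers to the components drawn from $\Lambda$. For $L_p$, apply it to their tail counts, which converge uniformly on $[\iota\lambda,\lambda]$ by monotonicity. With probability tending to one, $\mu\in\Theta(s)$ and $Q_0\ge(1-o(1))\int x^2d\Lambda$.

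These priors have the required properties with $S=\hat D$, which proves (B) and (C). The last assertion follows from (22), after conditioning $\Pi_0$ on $\Theta(sn^{-\varepsilon/2})$. $\square$

If $a^2>2\gamma-1$, the explicit function $g(x)=h(x/\ell)$ already satisfies (21) and (23), with $H(x)=Eg(\ell x+Z)$. It gives (A) with $2\gamma-1$ in place of $\rho(\gamma)$. By Theorem 2, this loses a factor of at most $\pi/2$.

For less sparse vectors, the limiting factor is the unknown noise level.

**Theorem 4.** *Let $0<\gamma<1/2$, let $\Theta=L_0(s)$, and let $\sigma$ be unknown. The exact width for $\Psi$ is*
$$\Delta_n=\frac{2s}{\kappa(\gamma)\log n}.$$
*Moreover,*
$$\inf_{\tilde\sigma}\sup E\Big|\frac{\tilde\sigma^2}{\sigma^2}-1\Big|\sim\frac{s}{\kappa(\gamma)\,n\log n}.$$

**Proof.** Put $S_0=\hat D+\sum m(X_i)$. The sum has standard deviation $O(\ell^2\sqrt n)$, so Theorem 1 gives $\Psi=S_0-n\sigma^2+o(\Delta_n)$ in $L^1$. It is enough to study $n\sigma^2$.

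*Upper bound.* Fix $0<\kappa'<\kappa$ and let $\tau^2=2\kappa'N$. Here $\psi\ge|b|$. By (15), for small $\vartheta$, Lemma 2 applies to $V=(1-\vartheta)U$ with $k=2\sqrt{\kappa'}$ and $\Xi=\{0\}$. Lemma 3, with $H=P$, gives a function $g$ for which
$$G(z)=(g*\varphi)(z)=\cos(\tau z)e^{-\delta z^2}+O(n^{-\varepsilon}),\qquad|\operatorname{Im}z|\le2/\ell.$$
By Cauchy's estimates, $G''(0)\sim-\tau^2$, and $|G^{(j)}|\le C\ell^j$ on $\mathbb R$ for $j\le4$.

Define
$$\check\sigma=\hat\sigma(1-\ell s/n),\qquad Y=nG(0)-\sum g(X_i/\check\sigma).$$
On $\mathcal E$, the ratio $\theta=\sigma/\check\sigma$ satisfies $0\le\theta^2-1\le C\ell s/n$. For any fixed such $\theta$,
$$Eg(x+\theta Z)=EG\big(x+\sqrt{\theta^2-1}\,Z\big)=G(x)+\tfrac12(\theta^2-1)G''(x)+O(\ell^6s^2/n^2).$$
Apply (20), with a union bound over the $n+1$ possible values of $\check\sigma$. Outside an event of probability $O(n^{-3})$,
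$$Y=\sum\big[G(0)-G(\mu_i/\check\sigma)\big]+\tfrac n2(\theta^2-1)|G''(0)|+o(s).$$
The sum on the right lies between $-o(s)$ and $2s+o(s)$. Hence $\hat v=n\check\sigma^2+2\check\sigma^2Y/|G''(0)|$ satisfies
$$-o(\Delta_n)\le\hat v-n\sigma^2\le\frac{2\sigma^2s}{\kappa'\log n}+o(\Delta_n).$$
The exceptional event is negligible because $|Y|\le Cn^{3/2}$. Let $\kappa'\uparrow\kappa$ slowly enough. Then $\Psi_*=S_0-\hat v$ satisfies (A), and $(\hat v-\hat\sigma^2\Delta_n/2)/n$ attains the stated bound for the variance.

*Lower bound.* By rescaling, take $\sigma_+=1$. Fix $\kappa'>\kappa$ and a small $\iota>0$, and put
$$\tau^2=2\kappa'N,\qquad s'=(1-\iota)s,\qquad v=\frac{4(1-2\iota)s}{n\tau^2},\qquad n'=n-s'-B(\mathbb R).$$
The exponent $\varepsilon$ in $B$ is chosen below. Let $\varphi_v$ be the $N(0,v)$ density and $\delta_0$ the unit mass at zero. For finitely supported measures $\Lambda_0,\Lambda_1\ge0$ of mass $s'$, define
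$$f_0=(n'\delta_0+\Lambda_0+B)*\varphi,\qquad f_1=(n'\delta_0+\Lambda_1+B*\varphi_v)*\varphi_{1-v}.$$

These correspond to priors with $\sigma^2=1$ and $\sigma^2=1-v$. Under both, $\mu\in L_0(s)$ with probability tending to one. The terms containing $B$ cancel in $f_0-f_1$, and $f_0\ge\omega/C$. The values of $n\sigma^2$ differ by $nv=(1-2\iota)(\kappa/\kappa')\Delta_n$. With $S=S_0-n$, it therefore remains to find $\Lambda_0,\Lambda_1$ such that $\|f_0-f_1\|_{L^2(1/\omega)}\le n^{-\varepsilon}$.

Suppose this is impossible along a subsequence. The differences $f_0-f_1$ form a convex set. So some $g$ with $\|g\|_{L^2(\omega)}=1$ satisfies $\int g(f_0-f_1)\ge n^{-\varepsilon}$ for all choices of $\Lambda_0,\Lambda_1$. Let $G=g*\varphi$ and $G_1=g*\varphi_{1-v}$. Since $G=G_1*\varphi_v$, we have $\sup G_1\ge\sup G$. Taking point masses for $\Lambda_0$ and $\Lambda_1$ gives
$$n'\big(G(0)-G_1(0)\big)\ge n^{-\varepsilon}+s'(\sup G-\inf G)=:2s'M.$$

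The midpoint of the range of $G$ has modulus at most $|G(0)|+M\le n^{-1/2}+M$. Subtract it from $g$ and divide by $M$. Since $\sqrt n\le s$, the new functions satisfy

$$\|g\|_{L^2(\omega)}\le Csn^\varepsilon,\qquad\sup_{\mathbb R}|G|\le1,\qquad G(0)-G_1(0)\ge2s'/n.\tag{26}$$

Choose $\kappa''\in(\kappa,\kappa')$. By (15), $U\le2\sqrt{\kappa''}\,|y|$ on a disc $|w|\le r\le1$, where $r$ does not depend on $\varepsilon$. Consider the subharmonic function $N^{-1}\log|G(\ell w)|-2\sqrt{\kappa''}\,y$ in the upper half of this disc. It is nonpositive on the diameter, and at most $4\varepsilon$ on the arc by Lemma 4. The harmonic measure of the arc is at most $Cy/r$ for $|w|\le r/2$. For sufficiently small $\varepsilon$, this and symmetry give
$$|G(z)|\le e^{\tau|\operatorname{Im}z|},\qquad|z|\le r\ell/2.$$

The functions $G(z/\tau)$ thus form a normal family, and each limit is entire, of exponential type at most one, and bounded by one on $\mathbb R$. Bernstein's inequality bounds the second derivative of such a function by one. Hence $|G''(0)|\le(1+o(1))\tau^2$. Also $|G^{(4)}(z)|\le C\ell^4$ for $|z|\le1/\ell$.

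Finally, $G_1(0)=EG(i\sqrt v\,Z)$. Since $|G(iy)|\le n^2e^{y^2/2}$ and $v=n^{-\gamma+o(1)}$, the event $\sqrt v\,|Z|>1/\ell$ contributes less than any power of $1/n$. Taylor's formula gives
$$G(0)-G_1(0)=\tfrac v2G''(0)+O(v^2\ell^4)\le(1+o(1))\,\frac{2(1-2\iota)s}{n}.$$
This contradicts (26). The required priors therefore exist. Letting $\iota\downarrow0$ and $\kappa'\downarrow\kappa$ proves the lower bounds for both $\Psi$ and $\sigma^2$. $\square$

## 6. Conclusions

We have found the exact asymptotic accuracy with which the mean-square error of FDR thresholding can be determined in two regimes. For $1/2<\gamma<1$, it is limited by components below $\sigma\sqrt{2\rho(\gamma)\log n}$, whose total energy can be hidden by a much smaller number of other components. In this range, not knowing the noise level costs nothing to first order, and not knowing the sparsity costs a factor of two.

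For $0<\gamma<1/2$ and the class $L_0$, an unknown noise level produces the error $s/(\kappa(\gamma)\log n)$. With a known noise level, Theorem 1 gives an error of smaller order, for which no exact constant is claimed here.

The results are asymptotic, and the optimal statistics are defined through a $\bar\partial$-equation. The case $\gamma=1/2$, the $\ell_p$ classes with $\gamma<1/2$, and closed formulas for $\rho$ and $\kappa$ are not addressed.

## References

1. Benjamini, Y.; Hochberg, Y. Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. Roy. Stat. Soc. Ser. B* **1995**, *57*, 289–300.
2. Abramovich, F.; Benjamini, Y.; Donoho, D.; Johnstone, I. Adapting to unknown sparsity by controlling the false discovery rate. *Ann. Statist.* **2006**, *34*, 584–653.
3. Stein, C. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **1981**, *9*, 1135–1151.
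4. Zaspa, A.Y.; Shestakov, O.V. Consistency of the risk estimate of the multiple hypothesis testing with the FDR threshold. *Her. Tver State Univ. Ser. Appl. Math.* **2017**, no. 1, 5–16.
5. Palionnaya, S.; Shestakov, O. Asymptotic properties of MSE estimate for the false discovery rate controlling procedures in multiple hypothesis testing. *Mathematics* **2020**, *8*, 1913.
6. Palionnaya, S.I. Rate of convergence of a risk estimator to the normal law in a multiple hypothesis testing problem using the FDR threshold. *Moscow Univ. Comput. Math. Cybern.* **2021**, *45*, 114.
7. Vorontsov, M.O.; Shestakov, O.V. Asymptotic normality and strong consistency of risk estimate when using the FDR threshold under weak dependence condition. *Inform. Primen.* **2024**, *18*(3), 69–79.
8. Bellec, P.C.; Zhang, C.-H. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* **2021**, *49*, 1864–1903.
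9. Cai, T.T.; Guo, Z. Accuracy assessment for high-dimensional linear regression. *Ann. Statist.* **2018**, *46*, 1807–1836.
10. Collier, O.; Comminges, L.; Tsybakov, A.B. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **2017**, *45*, 923–958.
11. Comminges, L.; Collier, O.; Ndaoud, M.; Tsybakov, A.B. Adaptive robust estimation in sparse vector model. *Ann. Statist.* **2021**, *49*, 1347–1377.
12. Cai, T.T.; Jin, J. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Ann. Statist.* **2010**, *38*, 100–145.
13. Ingster, Y.I. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.* **1997**, *6*, 47–69.
14. Donoho, D.; Jin, J. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **2004**, *32*, 962–994.
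15. Cai, T.T.; Jin, J.; Low, M.G. Estimation and confidence sets for sparse normal mixtures. *Ann. Statist.* **2007**, *35*, 2421–2449.
16. Meinshausen, N.; Rice, J. Estimating the proportion of false null hypotheses among a large number of independently tested hypotheses. *Ann. Statist.* **2006**, *34*, 373–393.
17. Donoho, D.; Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.* **1991**, *19*, 633–667.
18. Juditsky, A.; Nemirovski, A. Nonparametric estimation by convex programming. *Ann. Statist.* **2009**, *37*, 2278–2300.
19. Polyanskiy, Y.; Wu, Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
20. Saff, E.B.; Totik, V. *Logarithmic Potentials with External Fields*; Springer: Berlin, 1997.
21. Hörmander, L. *An Introduction to Complex Analysis in Several Variables*, 3rd ed.; North-Holland: Amsterdam, 1990.
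22. Ransford, T. *Potential Theory in the Complex Plane*; Cambridge University Press: Cambridge, 1995.
23. Tibshirani, R.J. Degrees of freedom and model search. *Statist. Sinica* **2015**, *25*, 1265–1296.
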